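# ESTIMATING SUBANALYTIC SUPPORTS, WITH ANY CORNERS OR CUSPS, AT A NEARLY PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Data are scarce near a corner of the support of a distribution, and scarcer near a cusp. We show that for subanalytic, or piecewise analytic, supports this has no effect on the exponent of the convergence rate, in any dimension. Let a Poisson process have intensity $\nu f$, where $f$ is bounded away from zero on its support $S\subseteq[0,1]^d$, and $S$ is subanalytic and is the closure of its interior. We construct a single estimator which, for each such $S$ and each $\epsilon>0$, has Hausdorff error at most $\nu^{-1+\epsilon}$ with probability tending to one. It recovers the topological type of $S$. It also attains the same rate for each bounded set defined from $S$ by a first-order formula, such as the boundary or the set of corners and edges. The bound is not uniform in $S$, and the construction is not a practical algorithm. The factor $\nu^\epsilon$ cannot be replaced by a fixed power of $\log\nu$, and no estimator attains a polynomial rate for all piecewise $C^\infty$ boundaries with cusps. The proof rests on a geometric theorem: subanalytic supports fall into countably many closed classes, within each of which Hausdorff distance is at most the volume of the symmetric difference raised to the power $1-\epsilon$.

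**KEYWORDS.** Boundary, corner, cusp, extrapolation, Hausdorff distance, o-minimal structure, Poisson process, subanalytic set, support.

**SHORT TITLE.** Singular supports.

## 1. Introduction

The error of a set estimator is usually measured either by the volume of a symmetric difference or by Hausdorff distance. For smooth boundaries the two criteria lead to much the same rates. At a singularity they part company, since a long piece can be cut from the tip of a cusp with almost no loss of volume. Only the Hausdorff criterion asks that the tip be found.

Cheng and Hall (2006) showed that the simplest singularities can be found at no cost. They treated a fixed planar support whose boundary consists of finitely many arcs of bounded curvature, meeting at corners that are not cusps. By extrapolating the arcs they obtained the rate $(\nu^{-1}\log\nu)^{2/3}$, where $\nu$ is the intensity of the data, although the nearest observation is about $\nu^{-1/2}$ from a corner. Their work raises the question of how far this phenomenon extends. At a cusp the arcs are tangent, and intersecting their extrapolations is unstable. In higher dimensions, faces may touch along edges that are themselves singular, and there is no finite list of cases to work through.

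We answer the question, at the level of exponents, for subanalytic supports. These include the solids described by finitely many analytic inequalities, and their projections. When the intensity is bounded away from zero on the support, one estimator attains the Hausdorff rate $\nu^{-1+\epsilon}$ for every such support and every $\epsilon>0$. It needs no information about the number, dimension, order or type of the singularities. Edges, corners, normal directions and the medial axis can be read from the estimator with the same accuracy.

As in Cheng and Hall's theorem, the support is held fixed as $\nu$ increases. We assume more smoothness than they do, and Theorem 3.3 shows that even infinite differentiability would be too little once arbitrary cusps are allowed. Our result concerns the information in the data, and we make no claim about computation.

There is a large literature on Hausdorff rates. For boundaries with two derivatives the rate $(\nu^{-1}\log\nu)^{2/(d+1)}$ is attainable; see Dümbgen and Walther (1996) and Aamari, Aaron and Levrard (2023). For graphs of functions with $\beta$ derivatives the exponent is $\beta/(\beta+d-1)$ (Korostelev and Tsybakov, 1993). For general singular supports, the results known to us assume that a ball of radius $r$ centred in the support has mass at least a multiple of $r^b$. They give the rate $(\nu^{-1}\log\nu)^{1/b}$ (Cuevas and Rodríguez-Casal, 2004; Chazal, Glisse, Labruère and Michel, 2015). Here $b\ge d$, and cusps make $b$ arbitrarily large. Faster rates are available for the volume criterion; see Mammen and Tsybakov (1995) and, for convex polytopes, Brunel (2016). Subanalytic and o-minimal sets have recently been used as models in learning problems by Valette (2026) and Kinn and Petersen (2026).

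Our proof borrows several ideas. The rule that selects the first closed hypothesis compatible with the data is due to Cover (1973) and Dembo and Peres (1994). Polynomial extrapolation into subanalytic cusps goes back to Pawłucki and Pleśniak (1986). In families with finitely many parameters, stratification theory (e.g. Verdier, 1976) controls the movement of singularities. Our family has infinitely many parameters, and we use model theory instead. Section 5.2 combines generic quantifiers (e.g. Bürgisser and Cucker, 2006) with closure arguments in the spirit of Wilkie (1999). Sections 5.3–5.5 use the valuation ring of Lightstone and Robinson (1975), the residue-field construction of van den Dries and Lewenberg (1995), and the method of extending embeddings of valued fields that descends from Kaplansky (1942).

## 2. Methodology

*2.1. Overview.* Put $I=[0,1]$ and let $d\ge2$. We observe a Poisson process $\mathcal X$ with intensity $\nu f$. Its support $S$ belongs to the class $\mathcal S$ of subanalytic bodies in $I^d$, defined in section 3.1.

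Write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm. For $A\subseteq I^m$ and $x\in I^m$, let $\rho_A(x)$ be the distance from $x$ to $A$, with $\rho_\emptyset=1$. Define
$$d_H(A,B)=\sup_{x\in I^m}|\rho_A(x)-\rho_B(x)|.$$
For nonempty sets this is Hausdorff distance. We give $\mathcal S$ the metric $|S\triangle T|$.

We first compute a rough estimator $\widetilde S$, which is accurate in volume but may misplace the singularities. Then, among the bodies that are close to $\widetilde S$ in volume, we choose one whose type comes earliest in a fixed list. For large $\nu$ this is, with high probability, the type of $S$. Within a type, closeness in volume forces closeness in Hausdorff distance.

*2.2. Rough estimator.* Let $L=\lceil\log\nu\rceil$. Consider polynomial maps $q_1,\dots,q_L$ from $\mathbb R^d$ to $\mathbb R^d$, of degree at most $L^2$, whose coefficients are integer multiples of $8^{-L}$ in $[-L,L]$. Each choice of these maps gives a set $T$, consisting of the points of $I^d$ within $1/\nu$ of $\bigcup_i q_i(I^d)$. Let $\mathcal T_\nu$ be the family of all such sets. Counting coefficients gives
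$$\log\#\mathcal T_\nu=O(L^{2d+2}).\tag{2.1}$$
Take $\widetilde S$ to be a member of $\mathcal T_\nu$ of least volume among those containing $\mathcal X$, with ties broken by a fixed rule.

*2.3. Features.* A *feature* is a rule $S\mapsto\Phi(S)\subseteq I^m$ given by a first-order formula. Such a formula is built from inequalities $P(x)\ge0$, where $P$ is a polynomial with integer coefficients, and conditions "$z\in S$", using "and", "or", "not" and quantifiers over $I$. Equivalently, $\Phi(S)$ is obtained from $S$ and the sets $\{P\ge0\}$ by a fixed sequence of unions, complements, products with $I$, permutations of coordinates and projections. Quantifiers over $\mathbb R$ give nothing more, since each real number is $(a-b)/c$ with $a,b,c\in I$. A feature with $m=0$ is a *sentence*, and is either true or false of $S$.

Examples of features are $S$ itself, its boundary $\partial S$, its convex hull, and the part of its medial axis that lies in $I^d$. For each integer $r$, so is the set of points at which $\partial S$ fails to be a $C^r$ hypersurface.

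There are only countably many features. List as $(\Phi_j,\epsilon_j)$, $j\ge1$, all pairs consisting of a feature and a number in $\{\frac12,\frac13,\dots\}$. For each $j$, Theorem 3.2 below provides closed classes $\mathcal F_{j1},\mathcal F_{j2},\dots$ that cover $\mathcal S$ and satisfy
$$d_H\{\Phi_j(S),\Phi_j(T)\}\le|S\triangle T|^{1-\epsilon_j}\quad\text{for }S,T\in\mathcal F_{ji}.\tag{2.2}$$
Fix these classes once and for all.

*2.4. Details of the construction.* There are four steps.

*Step (i): Initiation.* Compute $\widetilde S$ and put $\delta=L^{2d+3}/\nu$.

*Step (ii): Candidates.* Let $\mathcal C_0=\{T\in\mathcal S:|T\triangle\widetilde S|\le\delta\}$. If this class is empty, put $\widehat S=I^d$ and stop.

*Step (iii): Selecting a type.* For $j=1,\dots,\lceil1/\delta\rceil$, let $\mathcal C_j=\mathcal C_{j-1}\cap\mathcal F_{ji}$, where $i$ is the least index that makes the intersection nonempty.

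*Step (iv): Final estimator.* Take $\widehat S$ to be a member of the last class $\mathcal C_j$, the choice depending only on $(\widetilde S,\delta)$.

For each $\nu$, the set $\widetilde S$ takes finitely many values. Hence $\widehat S$ and all its features are measurable.

## 3. Theoretical properties

*3.1. Regularity conditions.* A subset of $\mathbb R^m$ is semianalytic if, near each point of $\mathbb R^m$, it is a finite Boolean combination of sets $\{g>0\}$ with $g$ analytic. A bounded set is subanalytic if it is a projection of a bounded semianalytic set. Let $\mathcal S$ be the class of sets $S$ such that

> $S$ is a nonempty subanalytic subset of $I^d$, and is the closure of its interior. $\quad(\mathrm C_S)$

We call these sets bodies. Two bodies that differ by a null set are equal. Of the intensity we ask only that

> $f$ is integrable, vanishes outside $S$, and satisfies $f\ge c$ on $S$ for some $c>0$. $\quad(\mathrm C_f)$

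The constant $c$ need not be known.

*3.2. Reaching into cusps.* Consider the planar set $\{0\le x\le1,\ 0\le y\le x^\kappa\}$, with $f=1$. The nearest observation is about $\nu^{-1/(\kappa+1)}$ from the tip. Removing the part where $x<t$ changes the set by $t$ in Hausdorff distance, but by less than $t^{\kappa+1}$ in volume. So an inequality like (2.2) cannot hold throughout a neighbourhood of this set. Nor can any estimator converge uniformly over $\mathcal S$, since a sufficiently thin spike is unlikely to contain any data.

However, the truncated set has two corners where the original has one cusp, and a sentence can tell them apart. We shall prove that, for a given body, feature and $\epsilon$, a single sentence excludes every small perturbation that is harmful in this way.

*3.3. Main results.* Given a feature $\Phi$ and $\epsilon>0$, let $\mathcal E(\Phi,\epsilon)$ be the event that

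(I) $d_H\{\Phi(\widehat S),\Phi(S)\}\le\nu^{-1+\epsilon}$, and

(II) $\widehat S$ is homeomorphic to $S$.

**Theorem 3.1.** *Let $S$ and $f$ be fixed and satisfy $(\mathrm C_S)$ and $(\mathrm C_f)$. Then, for each feature $\Phi$ and all $\epsilon,\lambda>0$,*
$$P\{\mathcal E(\Phi,\epsilon)\}=1-O(\nu^{-\lambda}).$$

The estimator does not depend on $S$, $f$, $\Phi$, $\epsilon$ or $\lambda$, although the constant in the $O$ term does. When $\Phi$ is a sentence and $\epsilon<1$, property (I) says that the sentence is decided correctly. In particular, for $d=2$ the number of corners and cusps is identified, and each is located to within $\nu^{-1+\epsilon}$.

The next result is the geometric basis of the method.

**Theorem 3.2.** *For each feature $\Phi$ and each $\epsilon\in(0,1)$, the class $\mathcal S$ is a countable union of closed subclasses such that, whenever $S$ and $T$ lie in the same subclass,*
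$$d_H\{\Phi(S),\Phi(T)\}\le|S\triangle T|^{1-\epsilon}.$$

The rate in Theorem 3.1 can be improved only within the factor $\nu^\epsilon$, and analyticity cannot be replaced by differentiability. Say that an estimator $\check S$ *attains the rate $r_\nu$ at $S$* if $P\{d_H(\check S,S)\le r_\nu\}\to1$ when $f$ is the indicator function of $S$.

**Theorem 3.3.** *Let $d=2$ and let $\check S$ be any estimator.*

(a) *For each $B>0$ there is an $S\in\mathcal S$ at which $\check S$ does not attain the rate $\nu^{-1}(\log\nu)^B$.*

(b) *There is a set, bounded by two line segments and a regular $C^\infty$ arc, at which $\check S$ does not attain the rate $\exp\{-(\log\nu)^{1/2}\}$.*

We do not know whether $\nu^\epsilon$ can be replaced by a power of $\log\nu$ that depends on $S$ and $\Phi$.

## 4. Illustrations in other models

Steps (ii)–(iv) use the data only through $\widetilde S$. Section 5.6 shows that for each $S\in\mathcal S$, each $\Phi$ and each $\epsilon\in(0,1)$, there is a $\delta_0>0$ such that
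$$|\widetilde S\triangle S|\le\delta\le\delta_0\quad\text{implies}\quad d_H\{\Phi(\widehat S),\Phi(S)\}\le\delta^{1-\epsilon}.\tag{4.1}$$
Thus a known rate in volume converts to a Hausdorff rate with the same exponent. We give two examples.

First, weaken the lower bound in $(\mathrm C_f)$ to $f\ge c\rho_{\partial S}^{\alpha}$ on $S$, with $\alpha>0$ known. By (F2) below, at least half of any measurable $A\subseteq S$ lies at distance $c_1|A|$ or more from $\partial S$. Hence $\int_Af\ge c_2|A|^{1+\alpha}$. The proof of (5.7) below therefore applies with $\delta=(L^{2d+3}/\nu)^{1/(1+\alpha)}$, and the rate becomes $\nu^{-1/(1+\alpha)+\epsilon}$.

Secondly, consider a noisy image $Y_i=1_S(X_i)+e_i$, for $1\le i\le\nu$. Here the $X_i$ are uniform on $I^d$, the $e_i$ are standard normal, and all are independent. Let $\widetilde S$ minimise the residual sum of squares over $\mathcal T_\nu$. If $Z(T)$ is that sum for $T$ minus the sum for $S$, direct calculation gives
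$$Ee^{-Z(T)/4}\le e^{-\nu|T\triangle S|/9},\qquad Ee^{Z(T)/4}\le e^{\nu|T\triangle S|}.$$
Section 5.6 provides $T_0\in\mathcal T_\nu$ with $|T_0\triangle S|=O(1/\nu)$. By Markov's inequality and (2.1), with probability $1-O(\nu^{-\lambda})$ we have $Z(T_0)\le L^2<Z(T)$ for all $T\in\mathcal T_\nu$ such that $|T\triangle S|>L^{2d+3}/\nu$. So the rate $\nu^{-1+\epsilon}$ holds here too.

## 5. Proofs

*5.1. Preliminaries, and summary of proof.* From now on "subanalytic" means globally subanalytic. That is, the set becomes a bounded subanalytic set when $t\mapsto t(1+t^2)^{-1/2}$ is applied to each coordinate. A function is subanalytic if its graph is. We write $A_x=\{y:(x,y)\in A\}$, and $\pi$ for the projection that drops the last coordinate.

We use the following standard facts. See van den Dries (1998) and Valette (2025, Chapters 1 and 2) for (F1) and (F3).

(F1) *O-minimality.* A set defined from subanalytic sets by a first-order formula is subanalytic. For subanalytic $A\subseteq\mathbb R^{m+1}$, the sections $A_x$ are unions of a bounded number of points and intervals. They are infinite only for $x$ in a set of dimension at most $\dim A-1$. Projection does not increase dimension, and preserves it if the sections are finite. If $A\neq\emptyset$ then $\dim(\bar A\setminus A)<\dim A$. A subanalytic function is analytic, and has locally constant sign, outside a closed nowhere dense subanalytic set.

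(F2) *Uniformisation* (Bierstone and Milman, 1988, Theorem 0.1). A compact subanalytic set of dimension $l$ is the image of a compact $l$-dimensional analytic manifold under an analytic map. It is therefore a finite union of analytic images of $I^l$. In particular, the $r$-neighbourhood of a bounded, nowhere dense subanalytic set has volume $O(r)$ as $r\to0$.

(F3) *Łojasiewicz's inequality.* If a subanalytic function $g$ on $I^m$ is continuous outside a closed subanalytic set $Z$, then $|g|\le M\rho_Z^{-M}$ outside $Z$, for some integer $M$.

(F4) *Preparation* (Parusiński, 1994; Lion and Rolin, 1997; Valette, 2025, Theorem 1.8.2). If $g$ is subanalytic on $\mathbb R^m\times\mathbb R$, there is a finite partition into subanalytic sets on each of which
$$g(x,y)=a(x)\,|y-\theta(x)|^{r}\,U(w_1,\dots,w_l),\qquad w_i=a_i(x)\,|y-\theta(x)|^{r_i}.$$
Here $a$, $a_i$ and $\theta$ are subanalytic, and $r$ and $r_i$ are rational. The vector $w$ stays in a compact set, on a neighbourhood of which $U$ is analytic and has no zero.

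(F5) *Puiseux expansion.* For $g$ as in (F4) there are integers $p,q_0\ge1$ with the following property. For each $x$, and for all small $u>0$, the function $g(x,u^p)$ is either zero or equal to $u^qV(u)$. Here $q$ is an integer, $|q|\le q_0$, and $V$ is analytic and nonzero at $0$.

To obtain (F5), let $p$ be a common denominator of the exponents in (F4). If $\theta(x)\ne0$, all the factors are analytic at $y=0$. If $\theta(x)=0$, boundedness of $w_i$ forces $a_i(x)=0$ or $r_i\ge0$.

The main task is to compare $S$ with a nearby body that satisfies the same sentences. Section 5.2 shows that every feature can be written using only projections that ignore null sets. Sections 5.3 and 5.4 deduce that corresponding functions, defined from the two bodies, nearly agree at points that are not too close to a singularity. Section 5.5 extends the comparison to all points. Sections 5.6 and 5.7 complete the proofs of the theorems.

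*5.2. Projections that ignore null sets.* Put $\pi^\circ A=\{x:A_x\text{ contains an interval of positive length}\}$. Let $\exists^\circ$ be the corresponding quantifier, and let $\forall^\circ=\neg\exists^\circ\neg$. For subanalytic conditions, $\forall^\circ$ means "for all but finitely many". By Fubini's theorem, a block $\exists^\circ z_1\cdots\exists^\circ z_m$ means "for a set of $z$ of positive measure".

Call a feature *soft* if it agrees on $\mathcal S$ with one that is built as in section 2.3, but with $\pi^\circ$ in place of $\pi$. For $A\subseteq I^m$ define
$$A^\uparrow=\{(x,r)\in I^{m+1}:\rho_A(x)<r\}.$$

**Lemma 5.1.** *Every feature is soft.*

*Proof.* Let $\mathcal D$ be the family of features $A$ whose values on $\mathcal S$ are closed sets, and for which $A^\uparrow$ is soft. Members of $\mathcal D$ are soft, because $x\in A$ if and only if $\forall^\circ r\ \rho_A(x)<r$.

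The sets $\{P\ge0\}$ belong to $\mathcal D$, by Tarski's elimination of quantifiers. So does $S$: as it is the closure of its interior, $\rho_S(x)<r$ if and only if $\exists^\circ z\,(z\in S,\ \|z-x\|<r)$.

The family $\mathcal D$ is clearly closed under unions, permutations and products with $I$. It is closed under $\pi$, since $\rho_{\pi A}(x)<r$ if and only if $\exists^\circ y\ \rho_A(x,y)<r$.

Next, for $A,B,C\in\mathcal D$, the inequality $\rho_{(A\cap B)\setminus C}(x)<r$ is equivalent to
$$\exists^\circ s\ \forall^\circ t\ \exists^\circ z\quad\big(\|z-x\|<r-s,\ \ \rho_A(z)<t,\ \ \rho_B(z)<t,\ \ \rho_C(z)\ge s\big).$$
In one direction, take $s$ small and $z$ near a suitable point of $(A\cap B)\setminus C$. In the other, fix $s>0$ and take a limit point of the $z$'s as $t\to0$. Hence $\mathcal D$ contains the closure of $(A\cap B)\setminus C$.

Let $\mathcal B$ be the family of Boolean combinations of members of $\mathcal D$. Each member of $\mathcal B$ is a finite union of differences of members of $\mathcal D$. It is therefore soft, and its closure lies in $\mathcal D$. It remains to show that $\mathcal B$ is closed under $\pi$.

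Given $X\in\mathcal B$, with values in $I^{m+1}$, define
$$Y=\pi\bar X,\qquad X_1=\bar X\cap\Big[\overline{(Y\times I)\setminus X}\,\cup\,(Y\times\{0,1\})\Big],$$
$$X_2=\big\{(x,\tfrac12(y_1+y_2)):(x,y_1),(x,y_2)\in X_1\big\},\qquad X_3=X\cap X_2.$$
Let $W$ be the projection of the closure of $\bar X_3\setminus X_3$. Then $Y,X_1,X_2,W\in\mathcal D$.

Suppose $Y\neq\emptyset$. By (F1), $\dim X_1\le\dim Y$. Sections of $X_2$ are infinite only where those of $X_1$ are, so $\dim X_2\le\dim Y$. Therefore $\dim W<\dim Y$.

The endpoints of each component of $X_x$ lie in $(X_1)_x$, so its midpoint lies in $(X_3)_x$. Thus $\pi X_3=\pi X$, and by compactness $\pi\bar X_3=Y$. It follows that $Y\setminus W\subseteq\pi X$, whence
$$\pi X=(Y\setminus W)\cup\pi\{X\cap(W\times I)\}.$$
Repeat the construction with $X\cap(W\times I)$ in place of $X$. After $m+1$ rounds the remainder is empty, for every $S\in\mathcal S$. So $\pi X\in\mathcal B$. ∎

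**Lemma 5.2.** *For each feature $\Phi$ there are classes $\mathcal G_1,\mathcal G_2,\dots$, covering $\mathcal S$, with the following property. If $S_n\in\mathcal G_M$ for all $n$, and $S_n\to S\in\mathcal S$, then $d_H\{\Phi(S_n),\Phi(S)\}\to0$.*

*Proof.* Fix a soft expression for the feature $\Phi^\uparrow$. Let $\mathcal G_M$ consist of the bodies for which each set $A$ to which $\pi^\circ$ is applied in that expression satisfies
$$|\{x:0<|A_x|<\eta\}|\le M\eta^{1/M}\quad\text{for }0<\eta<1.$$
Every body lies in some $\mathcal G_M$. To see this, apply (F3) to $1/|A_x|$, taken as zero where $|A_x|=0$, and then apply (F2).

We show by induction along the expression that all the sets in it converge in measure. Only the operation $\pi^\circ$ needs attention. Suppose $|A_n\triangle A|\to0$. Then $G_n(x)=|(A_n)_x|$ converges in $L^1$ to $G(x)=|A_x|$, and so $|\{G>0,\ G_n=0\}|\to0$. Also,
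$$\{G=0,\ G_n>0\}\subseteq\{0<G_n<\eta\}\cup\{|G_n-G|\ge\eta\}.$$
Letting $n\to\infty$ and then $\eta\to0$ gives $|\pi^\circ A_n\triangle\pi^\circ A|\to0$.

Convergence of $\Phi(S_n)^\uparrow$ in measure means that $\rho_{\Phi(S_n)}\to\rho_{\Phi(S)}$ in $L^1$. These functions are 1-Lipschitz, so the convergence is uniform. ∎

*5.3. Comparing two bodies.* Sections 5.3–5.5 prove the following result.

**Proposition 5.3.** *Given $S\in\mathcal S$, a feature $\Phi$ and $\epsilon\in(0,1)$, there are a sentence $\sigma$, true of $S$, and an integer $n$ with this property. If $T\in\mathcal S$ satisfies $\sigma$ and $|S\triangle T|\le1/n$, then each point of $\Phi(S)$ is within $|S\triangle T|^{1-\epsilon}$ of a point of $\Phi(T)$.*

Suppose not, and list the sentences that are true of $S$. For each $n$ there is then a body $S_n$ which satisfies the first $n$ of them and has $0<v_n=|S\triangle S_n|\le1/n$. There is also a point $z_n\in\Phi(S)$ with no point of $\Phi(S_n)$ within $v_n^{1-\epsilon}$ of it.

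Let $\mathfrak c$ be the cardinality of $\mathbb R$. Pass to a $\mathfrak c^+$-saturated nonstandard extension $R$ of $\mathbb R$ (Chang and Keisler, 1990). In it, any family of at most $\mathfrak c$ internal sets with the finite intersection property has a common point. Standard sets and functions keep their names when extended to $R$.

Fix an infinite index, and write $S'$, $v$ and $z_*$ for the corresponding terms of the three sequences. Then $v=|S\triangle S'|$ is a positive infinitesimal, and $S'$ satisfies every sentence that is true of $S$. Moreover,
$$z_*\in\Phi(S),\quad\text{and no point of }\Phi(S')\text{ is within }v^{1-\epsilon}\text{ of }z_*.\tag{5.1}$$

Call a set or function *definable* if it is given in terms of $S$ by a first-order formula without real parameters. There are countably many definable objects, and all are subanalytic. A prime will denote the object given by the same formula in terms of $S'$; it never denotes a derivative. Any property of definable objects that can be written as a sentence holds also for their primed versions. This applies, for example, to the bound in (F3) once $M$ is fixed. The rest of this section and section 5.4 use (F1)–(F5) only in that way, and so are symmetric in $S$ and $S'$.

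With $N$ ranging over the ordinary positive integers, put
$$\mathcal O=\{y\in R:|y|\le v^{-1/N}\text{ for all }N\},\qquad\mathfrak m=\{y\in R:|y|\le v^{1/N}\text{ for some }N\}.$$
Then $\mathcal O$ is a ring and $\mathfrak m$ is an ideal in it. The elements of $\mathcal O\setminus\mathfrak m$, called *units*, are invertible in $\mathcal O$. Write $y\equiv z$ if $y-z\in v\mathcal O$, that is, if $|y-z|\le v^{1-1/N}$ for all $N$.

Call an interval or ball *wide* if its diameter is not in $\mathfrak m$. Call $x\in I^m$ *generic* if $\rho_{Z\cup Z'}(x)\notin\mathfrak m$ for each nowhere dense definable $Z\subseteq I^m$. Permutations and subtuples of generic points are generic.

**Lemma 5.4.** *Let $x\in I^m$ be generic.*

(a) *If $g$ is a definable function, then $g(x)$ is zero or a unit. For each $N$ there is a wide ball about $x$ on which $g$ is $C^N$, with derivatives up to order $N$ bounded by an element of $\mathcal O$. The same holds for $g'$.*

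(b) *If $y\in I$ and $(x,y)$ is not generic, then $y-g(x)\in\mathfrak m$ or $y-g'(x)\in\mathfrak m$ for some definable $g$.*

(c) *Each wide subinterval of $I$ contains a point $y$ such that $(x,y)$ is generic.*

*Proof.* For (a), let $Z$ consist of the boundary of $I^m$ and the points near which $g$ fails to be $C^N$ with constant sign. This set is definable, closed and nowhere dense. Apply (F3) to $g$, to its derivatives, and to $1/g$, taken as zero where $g=0$.

For (b), suppose $(x,y)$ is within $\mathfrak m$ of a point $(w,z)$ of a nowhere dense definable set $Z$. The points over which $Z$ has an infinite section form a nowhere dense definable set, and so $w$ is not one of them. Hence $z=g(w)$, where $g$ picks out the $i$th point of a finite section, for some $i$. By (a), $g(w)-g(x)\in\mathfrak m$. The argument for $Z'$ is the same.

By (b), only countably many cosets of $\mathfrak m$ contain values of $y$ for which $(x,y)$ is not generic. A wide interval meets uncountably many cosets, which proves (c). ∎

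A *switch* of a finite union of points and intervals is a point of the line at which its indicator function has different left and right limits. For definable $A\subseteq I^{m+1}$, the number of switches of $A_x$ and the $i$th switch $\xi_i(x)$ are definable functions of $x$. (Functions are set equal to zero where otherwise undefined.)

If $x$ is generic, Lemma 5.4(a) shows that the gaps between switches are units, for both $A_x$ and $A'_x$. Suppose in addition that $|A_x\triangle A'_x|\in\mathfrak m$. Then each switch of either section is within $\mathfrak m$ of exactly one switch of the other. So the sections have the same number of switches, and
$$\xi_i(x)-\xi_i'(x)\in\mathfrak m,\qquad|A_x\triangle A'_x|=\sum_i|\xi_i(x)-\xi'_i(x)|.\tag{5.2}$$

*5.4. Agreement at generic points.* Call a definable set $A\subseteq I^m$ *stable* if $A\triangle A'$ has length in $v\mathcal O$ on each line that is parallel to a coordinate axis and whose $m-1$ fixed coordinates form a generic point.

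**Lemma 5.5.** *The set $S$ is stable.*

*Proof.* Fix a coordinate direction, and let $x\in I^{d-1}$ be generic. By Lemma 5.4(a), applied to the switches and their number, $D(w)=|S_w\triangle S'_w|$ is Lipschitz on a wide ball about $x$, with constant in $\mathcal O$. Since $\int D=v$, it follows that $D(x)\in\mathfrak m$. Each $w$ within $\mathfrak m$ of $x$ is also generic, so (5.2) holds at all such $w$.

Put $\Delta=\xi_i-\xi_i'$ and $r=v^{1/N}$. By Taylor's theorem and the equivalence of norms on polynomials of degree less than $N$,
$$|\Delta(x)|\le C_N\,r^{1-d}\int_{\|w-x\|\le r}|\Delta(w)|\,dw+B_Nr^N\le C_N\,v^{1-(d-1)/N}+B_Nv,$$
where $C_N$ is real and $B_N\in\mathcal O$. As $N$ is arbitrary, $\Delta(x)\equiv0$. ∎

The next lemma carries out the extrapolation.

**Lemma 5.6.** *Let $h:I^{m+1}\to I$ be definable, let $x\in I^m$ be generic, and let $s_0\in I$ be a unit. Suppose each wide subinterval of $(0,s_0)$ contains an $s$ with $h(x,s)\equiv h'(x,s)$. Then $h(x,0+)\equiv h'(x,0+)$.*

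*Proof.* Take $p$ from (F5). The Taylor coefficients $c_j$ of $h(\cdot,u^p)$ at $u=0$ are iterated limits, and so are definable functions. For each $N$ there is a positive definable function $\eta_N$ such that
$$\Big|h(x,u^p)-\sum_{j\le N}c_j(x)u^j\Big|\le u^N\quad\text{for }0<u<\eta_N(x).\tag{5.3}$$
The primed version holds too. Since $\eta_N(x)$ and $\eta_N'(x)$ are units, both versions apply to all positive $u\in\mathfrak m$.

Fix a real $\beta\in(0,1)$, and consider this internal statement about $\alpha>0$: each subinterval of $(0,s_0)$ of length at least $v^\alpha$ contains an $s$ with
$$|h(x,s)-h'(x,s)|\le v^{1-\beta}.\tag{5.4}$$
It holds for all positive infinitesimal $\alpha$. By overspill it holds for some real $\alpha>0$.

Put $r=v^{\alpha/p}$, and now choose $N\ge p/\alpha$. For $i=1,\dots,N+1$ there is a point $u_i\in[2ir,(2i+1)r]$ such that $s=u_i^p$ satisfies (5.4). By (5.3), the polynomial
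$$Q(u)=\sum_{j\le N}\{c_j(x)-c_j'(x)\}u^j$$
is bounded at each $u_i$ by a real multiple of $v^{1-\beta}$. The points $u_i/r$ are bounded by $2N+3$ and are at least 1 apart. So Lagrange's formula gives a bound of the same form for $Q(0)=h(x,0+)-h'(x,0+)$. Since $\beta$ is arbitrary, the lemma follows. ∎

**Lemma 5.7.** *If $A$ is stable, so is $\pi^\circ A$.*

*Proof.* Write the coordinates as $(x,y,z)$, where $z$ is projected out and $y$ is the direction to be tested. Let $B=\pi^\circ A$, and fix a generic $x$. Put $G(y)=|A_{(x,y)}|$, with $G=0$ outside $I$, so that $B_x=\{G>0\}$. Stability of $A$ gives
$$G(y)\equiv G'(y)\quad\text{whenever }(x,y)\text{ is generic}.\tag{5.5}$$
At such points each side of (5.5) is zero or a unit, so $B_x$ and $B'_x$ agree there. By Lemma 5.4(c), $|B_x\triangle B'_x|\in\mathfrak m$, and (5.2) applies to $B$.

It remains to show that corresponding switches $\xi$ and $\xi'$, known to differ by an element of $\mathfrak m$, satisfy $\xi\equiv\xi'$. We treat switches at which the sets lie to the right; the others are handled by reflection.

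Put $\gamma=G(\xi+)$. By (F5) there are an integer $M$ and a positive definable function $\eta=\eta(x)$ such that the following hold for $0<t<\eta$. First, $G(\xi-t)=0$. Secondly, if $\gamma>0$ then $G(\xi+t)\ge\gamma/2$. Thirdly, if $\gamma=0$ then $G$ is $C^1$ on $(\xi,\xi+\eta)$, and
$$t^M\le G(\xi+t)\le t^{1/M},\qquad t^M\le\partial_yG(\xi+t)\le t^{-M}.$$
The primed statements hold as well. Both $\eta$ and $\eta'$ are units, and each of $\gamma$ and $\gamma'$ is zero or a unit.

*Case 1: exactly one of $\gamma,\gamma'$ is zero.* Suppose $\gamma>0=\gamma'$. Put $\tau=\frac13\min\{\eta,\eta',(\gamma/4)^M\}$, and choose $y\in[\xi+\tau,\xi+2\tau]$ with $(x,y)$ generic. Then $G(y)\ge\gamma/2$ and $G'(y)\le\gamma/4$, contradicting (5.5). So this case does not occur.

*Case 2: both are positive.* By symmetry, suppose $\xi<\xi'$. Let $\Lambda$ be the set of $z$ such that $(x,y,z)\in A$ for all $y>\xi$ sufficiently close to $\xi$. Its length is $\gamma$. (For real $x$ this follows by dominated convergence, and the assertion is a sentence.) So we may choose $z\in\Lambda$ with $(x,z)$ generic.

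On the line determined by $(x,z)$, consider the longest open interval that starts at $\xi$ and is contained in $A$. Its length is a positive value of a definable function of $(x,z)$, hence a unit. The interval therefore contains $(\xi,\xi')$.

Now consider the part of the planar set $A'_x$ for which $\xi'-\eta'<y<\xi'$. Its vertical sections are finite, so only finitely many of its horizontal sections are infinite. The pairs $(x,z)$ at which that happens form the primed version of a nowhere dense definable set, which our generic pair avoids. Thus, on our line, all but finitely many points of $(\xi,\xi')$ belong to $A\setminus A'$. Stability of $A$ gives $\xi\equiv\xi'$.

*Case 3: both are zero.* Let $h(x,s)$ be the solution $y\in(\xi,\xi+\eta)$ of $G(y)=s$. Then $h(x,0+)=\xi$ and $h'(x,0+)=\xi'$. Put $\tau=\frac13\min(\eta,\eta')$ and $s_0=G(\xi+\tau)$, which is a unit. We check the hypothesis of Lemma 5.6.

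Let $J$ be a wide subinterval of $(0,s_0)$. On passing to its upper half we may assume that $\inf J$ is a unit. On $h(x,J)$ we have $y-\xi\ge(\inf J)^M$, and so $\partial_yG$ is bounded there by an element of $\mathcal O$. Hence $h(x,J)$ is wide, and contains a point $y$ with $(x,y)$ generic.

Put $s=G(y)\in J$ and $t=y-\xi$. By (5.5), $G'(y)\equiv s$. On $[y-\frac12t,y+\frac12t]$ the derivative of $G'$ is at least the unit $(t/3)^M$. So $G'$ takes the value $s$ at a point that is congruent to $y$. In other words $h'(x,s)\equiv h(x,s)$. Lemma 5.6 now gives $\xi\equiv\xi'$. ∎

The sets $\{P\ge0\}$ are trivially stable, and stability is preserved by unions, complements and permutations. It is also preserved by products with $I$. For this we need only that a stable set $A$ agrees with $A'$ at each generic point $x$. Both indicator functions are constant on a wide ball about $x$, and stability along a line through $x$ makes the constants equal. (When $m=0$, use the fact that $S$ and $S'$ satisfy the same sentences.)

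By Lemmas 5.1, 5.5 and 5.7, every definable subset of a cube is therefore stable. Applying this to the region under a graph, we obtain
$$g(x)\equiv g'(x)\quad\text{for each definable function }g\text{ and each generic }x.\tag{5.6}$$
In the first instance this holds when $g$ takes values in $I$. A general $g$ is $(g_1-g_2)/g_3$, where the $g_i$ are definable with values in $I$, and $g_3=1/(1+|g|)$ is a unit at $x$.

*5.5. Agreement at all points.* The point $z_*$ need not be generic, and may lie extremely close to several singularities at once. We reach it by building a field embedding that carries $S$ to $S'$ and moves every number by a very small proportion of its size.

Call a subfield of $R$ *closed* if it contains $\mathbb R$ and is closed under all subanalytic functions. If $E$ is closed, the smallest closed field containing $E$ and $x$ is
$$E\langle x\rangle=\{g(e,x):g\text{ subanalytic},\ e\text{ a tuple from }E\}.$$
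Let $K$ be the smallest closed field containing $v$ and the coordinates of $z_*$. It has cardinality $\mathfrak c$.

Call a map $\iota$, from a subset of $R$ into $R$, *faithful* if, for every definable $A$ and every tuple $e$ from its domain, $e\in A$ is equivalent to $\iota e\in A'$. A faithful map preserves order, field operations and rational powers. By saturation, a faithful map defined on a subset of $K$ extends faithfully to any larger subset of $K$.

Call an element $y$ *good* for $\iota$ if $\iota y\in y(1+v\mathcal O)$. Products and absolute values of good elements are good, as are rational powers of positive good elements.

By Zorn's lemma, choose $k$ maximal among the closed fields contained in $K\cap\mathcal O$. Its nonzero elements are units.

**Lemma 5.8.** *We have $K\cap\mathcal O\subseteq k+\mathfrak m$. Moreover, there is a faithful map on $k$ for which all elements of $k$ are good.*

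*Proof.* Suppose $y\in K\cap\mathcal O$ and $y\notin k+\mathfrak m$. Then $y-\theta$ is a unit for every $\theta\in k$. By (F4), $k\langle y\rangle\subseteq\mathcal O$, contradicting maximality. This proves the first assertion.

Choose a maximal set $b\subseteq k\cap I$ such that every finite tuple of distinct elements of $b$ is generic. Let $y\in(k\cap I)\setminus b$. By maximality, Lemma 5.4(b) and (5.6), we have $y-g(x)\in\mathfrak m$ for some definable $g$ and some tuple $x$ from $b$. Since $y-g(x)$ also lies in $k$, it is zero. Using field operations, we see that every element of $k$ has the form $g(x)$.

Define $\iota\{g(x)\}=g'(x)$. Applying (5.6) to indicator functions shows that, for definable $A$,
$$(g_1(x),\dots,g_l(x))\in A\iff(g'_1(x),\dots,g'_l(x))\in A'.$$
So $\iota$ is well defined and faithful. By (5.6) again, $\iota y\equiv y$ on $k$. As the nonzero elements of $k$ are units, all elements are good. ∎

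**Lemma 5.9.** *Let $E$ be a closed field with $k\subseteq E\subseteq K$, and let $\iota$ be a faithful map on $E$ for which all elements are good. Let $x\in K\setminus E$, and suppose that either $v\in E$ or $x=v$. Then $\iota$ extends to a faithful map on $E\langle x\rangle$ for which all elements are good.*

*Proof.* For $\theta\in E$ put
$$D_\theta=\iota\theta+(x-\theta)(1+v\mathcal O).$$
Suppose $|x-\theta_1|\le|x-\theta_2|$. The element $\theta_1-\theta_2$ is good, and its absolute value is at most $2|x-\theta_2|$. Hence
$$(\iota\theta_1-\theta_1)-(\iota\theta_2-\theta_2)\in(x-\theta_2)\,v\mathcal O,$$
and so $D_{\theta_1}\subseteq D_{\theta_2}$. Each $D_\theta$ is a nonempty intersection of countably many internal intervals. By saturation, some point $x^\dagger$ belongs to all the sets $D_\theta$.

For each $\theta\in E$, the numbers $x^\dagger-\iota\theta$ and $x-\theta$ have the same sign. Now let $A$ be definable and $e$ a tuple from $E$. The section $A_e$ is a finite union of points and intervals whose finite endpoints lie in $E$. By faithfulness, $A'_{\iota e}$ is the corresponding union formed from their images. So $x\in A_e$ if and only if $x^\dagger\in A'_{\iota e}$. Thus setting $\iota x=x^\dagger$ preserves faithfulness.

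Extend $\iota$ faithfully to $E\langle x\rangle$ in any way. By construction $x-\theta$ is good for each $\theta\in E$. In particular $v$ is good under either of our hypotheses, and $0<\iota v\le2v$.

By (F4), any element of $E\langle x\rangle$ has the form
$$a\,|x-\theta|^rU(w),\qquad w_i=a_i|x-\theta|^{r_i},\qquad a,a_i,\theta\in E.$$
The factor $a|x-\theta|^r$ is good, so it suffices to treat $U(w)$. Each $w_i$ is good and is bounded by a real number. Hence $\iota w_i\equiv w_i$. By Lemma 5.8, $w=c+\mu$, where the coordinates of $c$ lie in $k$ and those of $\mu$ lie in $\mathfrak m$.

Let $Q$ be the Taylor polynomial of $U$ at $c$, of degree $N$. Its coefficients lie in $k$, because the derivatives of $U$ are subanalytic on a suitable compact neighbourhood of the range of $w$. Since $\|\mu\|\in\mathfrak m$, we can take $N$ finite and so large that
$$|U(w)-Q(w)|\le v.$$
As $\iota$ preserves order, $|\iota\{U(w)\}-\iota\{Q(w)\}|\le2v$.

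The elements $y\in E\langle x\rangle\cap\mathcal O$ for which $\iota y\equiv y$ form a ring. It contains $k$ and the $w_i$, and hence contains $Q(w)$. Therefore $\iota\{U(w)\}\equiv U(w)$. Since $U(w)$ is a unit, it is good. ∎

Start from Lemma 5.8, and use Lemma 5.9 to adjoin first $v$ and then the coordinates of $z_*$. The resulting map is faithful, so $\iota z_*\in\Phi(S')$. The coordinates of $z_*$ are good and lie in $I$, so $\|\iota z_*-z_*\|\in v\mathcal O$. This contradicts (5.1), and proves Proposition 5.3.

*5.6. Proofs of Theorems 3.2 and 3.1.* Fix $\Phi$ and $\epsilon$. For each sentence $\sigma$ and integer $n$, let $\mathcal H_{\sigma,n}$ be the class of bodies that satisfy $\sigma$ and have the property in Proposition 5.3 with this pair $(\sigma,n)$. These countably many classes cover $\mathcal S$.

As a subset of $L^1(I^d)$, the space $\mathcal S$ is separable. So each $\mathcal H_{\sigma,n}$ splits into countably many pieces of diameter at most $1/n$. Intersect the pieces with the classes $\mathcal G_M$ of Lemma 5.2. If $S$ and $T$ lie in one of the resulting classes, Proposition 5.3 applies in both directions and gives
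$$d_H\{\Phi(S),\Phi(T)\}\le|S\triangle T|^{1-\epsilon}.$$
By Lemma 5.2 this inequality persists on the closure of the class in $\mathcal S$. Theorem 3.2 is proved.

Next we derive (4.1). Choose $j_0$ such that $\Phi_{j_0}=\Phi$ and $\epsilon_{j_0}<\epsilon$. Let $i_j$ be the least $i$ for which $S\in\mathcal F_{ji}$. The classes $\mathcal F_{ji}$ with $j\le j_0$ and $i<i_j$ are closed, finite in number, and do not contain $S$. For small $\delta$ they are all further than $2\delta$ from $S$, and also $1/\delta\ge j_0$.

If $|\widetilde S\triangle S|\le\delta$, then $\mathcal C_0$ contains $S$ and meets none of those classes. By induction on $j\le j_0$, step (iii) selects the index $i_j$ and retains $S$. So $\widehat S$ and $S$ both lie in $\mathcal C_{j_0}$. By (2.2),
$$d_H\{\Phi(\widehat S),\Phi(S)\}\le(2\delta)^{1-\epsilon_{j_0}},$$
which is at most $\delta^{1-\epsilon}$ for small $\delta$. This proves (4.1).

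Now consider the rough estimator. By (F2), $S$ is a finite union of images $\phi_i(I^d)$, with each $\phi_i$ analytic. After subdividing and rescaling the cubes, we may assume that the Taylor series of each $\phi_i$ at the origin converges absolutely at $(2,\dots,2)$. Truncate these series at degree $L^2$, and round the coefficients to multiples of $8^{-L}$. The uniform error is $O(2^{-L^2}+L^{2d}8^{-L})=o(1/\nu)$.

Thus, for large $\nu$, some $T_0\in\mathcal T_\nu$ contains $S$ and lies within $2/\nu$ of it. By (F2), applied to $\partial S$, we have $|T_0\setminus S|\le C/\nu$. Since $|\widetilde S|\le|T_0|$,
$$|\widetilde S\triangle S|\le2|S\setminus\widetilde S|+C/\nu.$$
A fixed set $T$ with $|S\setminus T|>\delta/3$ contains $\mathcal X$ with probability at most $e^{-c\nu\delta/3}$. So by (2.1), for large $\nu$,
$$P\big(|\widetilde S\triangle S|>\delta\big)\le\exp\big\{O(L^{2d+2})-\tfrac13cL^{2d+3}\big\}=O(\nu^{-\lambda}).\tag{5.7}$$
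Together with (4.1), applied with a smaller $\epsilon$, this gives property (I).

For (II), apply the triangulation theorem (van den Dries, 1998, Chapter 8) in the o-minimal structure generated by $S$. It gives a homeomorphism from $S$ onto a polyhedron, which we may take to have rational vertices. The graph of the homeomorphism is given by a first-order formula involving $S$ and finitely many real parameters. The assertion that, for some values of the parameters, this formula defines a homeomorphism onto that polyhedron is a sentence. By (I) it is true of $\widehat S$ with probability $1-O(\nu^{-\lambda})$. Theorem 3.1 is proved.

*5.7. Proof of Theorem 3.3.* Let $w:I\to I$ be smooth and strictly increasing, with $w(0)=0$. For a function $g$ on $I$ with $0<g<1$ and positive derivative, put
$$S_g=\{(x,w(t)):t\in I,\ g(t)\le x\le1\}.$$
Then
$$|S_{g_1}\triangle S_{g_2}|=\int_0^1|g_1-g_2|\,dw,\qquad|g_1(0)-g_2(0)|\le d_H(S_{g_1},S_{g_2})\le\sup_I|g_1-g_2|.$$
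The total variation distance between the corresponding laws of $\mathcal X$ is at most $\nu|S_{g_1}\triangle S_{g_2}|$.

We shall let $g$ range over the admissible members of a completely metrisable space of functions. They form an open subset of that space. Suppose $\check S$ attains the rate $r_\nu$ at every $S_g$. The sets
$$F_n=\big\{g:P_g\{d_H(\check S,S_g)\le r_\nu\}\ge\tfrac23\text{ for all }\nu\ge n\big\}$$
then cover the open subset, and by the bounds above they are closed in it. By Baire's theorem, some $F_n$ has an interior point $g$.

Suppose we can find functions $q_\nu$, tending to zero in the space, such that
$$q_\nu(0)=3r_\nu,\qquad\nu\int_0^1|q_\nu|\,dw\to0.\tag{5.8}$$
For large $\nu$, both $g$ and $g+q_\nu$ lie in $F_n$. The two events that appear in the definition of $F_n$ are disjoint, while the total variation distance between the two laws tends to zero. This is a contradiction. So it suffices to arrange (5.8).

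For (a), let $r_\nu=\nu^{-1}(\log\nu)^B$ and $w(t)=t^\kappa$, where $\kappa>B$ is an integer. Use the Banach space of bounded holomorphic functions on the disc $|t|<2$ that are real on the real axis. Each $S_g$ then lies in $\mathcal S$. Put $q_\nu(t)=3r_\nu(1-t)^N$, with $N=\lfloor\frac12\log\nu\rfloor$. Its norm is $3^{N+1}r_\nu$, which tends to zero because $\frac12\log3<1$. Also,
$$\int_0^1q_\nu\,dw\le3r_\nu\,\kappa!\,N^{-\kappa}=o(1/\nu).$$

For (b), use the space $C^\infty(I)$ and let $w(t)=\exp(-t^{-2})$. Put $h=(\log\nu)^{-1/2}$, so that $r_\nu=e^{-1/h}$ and $w(h)=1/\nu$. Let $\chi$ be a smooth function with values in $I$, such that $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Take $q_\nu(t)=3r_\nu\chi(t/h)$. Each derivative of $q_\nu$ tends uniformly to zero, and $\int q_\nu\,dw\le3r_\nu/\nu$. So (5.8) holds in this case too. ∎
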